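\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{problem}{Decision Problem}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{Lemma~\ref{#1}.}\itshape}{\par\medskip}
\newcommand{\nxt}{\operatorname{next}}

\begin{document}

\title[Short Complexity Proofs for Reachability Equilibria]
{Short Complexity Proofs for Reachability Equilibria in
Concurrent Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rajasekaran and Vardi recently compared two representations of deterministic
concurrent systems with reachability goals, in which agents use pure
strategies and observe all past actions. Deciding whether there is a Nash
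equilibrium with a prescribed set of winners is PTIME-complete for explicit
tables and EXPTIME-complete for circuits. Verifying a finite-state profile is
in PSPACE for both representations, and is PSPACE-complete for circuits and for
turn-based tables. This paper gives a short, self-contained proof of the whole
classification. The upper bounds come from one restatement of the equilibrium
condition, and the lower bounds from one recurrence describing a deterministic
computation. The proof uses no B\"uchi automata, determinacy, alternating
machines, or previously known complete problems. Apart from elementary facts
about Turing machines and circuits, it needs only Savitch's theorem, and that
only for verification.
\end{abstract}

\maketitle

\section{Introduction}

When the components of a system pursue goals of their own, a natural way to
predict its behavior is to look at its equilibria. Equilibrium analysis asks
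how hard this is. Its basic questions are \emph{realizability}, whether an
equilibrium with given winners exists, and \emph{verification}, whether a given
strategy profile is such an equilibrium.

The answers depend on how the system is written down. Rajasekaran and
Vardi~\cite{RV26} compare transition tables with Boolean circuits, for
deterministic systems with reachability goals and pure strategies that observe
actions. For circuits, they prove that realizability is EXPTIME-complete and
verification is PSPACE-complete. For tables, they prove that realizability is
PTIME-complete and that verification is in PSPACE, with hardness for turn-based
tables. These are Theorems 4.6, 5.6, 4.3, 5.1 and 5.3 of~\cite{RV26}. We
reprove all five.

The established proofs for realizability pass through several intermediate
objects. For an upper bound, one solves a punishment game for each loser,
searches for a suitable path with an automaton on infinite words, and splices
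the path and the punishments into a profile~\cite{GNPW20,RV21,RV26}.
Alternatively, one translates equilibria into winning strategies of a game that
records who may have deviated, and then solves that
game~\cite{BBMU15,Bre16}. For the EXPTIME lower bound, the route
in~\cite{RV26} leads from deterministic time to alternating
space~\cite{CKS81}, then to a reachability game on machine configurations, and
finally to equilibria.

Two observations shorten these arguments. First, the winners who still await
their goals and the losers who must still be kept from theirs can be recorded
in a \emph{single} set with a single update rule. One local test then produces
the entire equilibrium, punishments included. Second, a deviation is chosen
with knowledge of the profile, so one simultaneous move already lets an agent
answer its opponent. An equilibrium can therefore certify a
\emph{deterministic} computation directly. A transition rule with three cases
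gives both PTIME-hardness and EXPTIME-hardness. The ingredients have classical
sources, credited in Sections~\ref{sec:rdisc} and~\ref{sec:vdisc}. Our
contribution is the shorter argument obtained by combining them.

Sections~\ref{sec:models} and~\ref{sec:strategies} give the definitions.
Sections~\ref{sec:real} and~\ref{sec:ver} state the results and compare the
arguments with earlier ones. Section~\ref{sec:proofs} contains the
constructions and proofs.

\section{The Explicit and Circuit-Based Models}\label{sec:models}

We use the models of~\cite{RV26}.

\begin{defi}[System]
A \emph{system} has a finite set $V$ of states, an initial state $v_0$, and
agents $\Omega=\{0,\dots,k-1\}$. Agent $i$ has a finite set $A_i$ of at least
two actions and a goal $G_i\subseteq V$. The \emph{decisions} are the elements
of $D=\prod_i A_i$, and the transition function is $\tau:V\times D\to V$.
\end{defi}

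\begin{defi}[Representations]
In the \emph{explicit} model, the sets are listed and $\tau$ is a table with
$|V||D|$ rows. In the \emph{circuit-based} model, states and actions are
assignments to listed Boolean variables, and circuits compute $\tau$ and
membership in each $G_i$. In the \emph{turn-based explicit} model, each state
has an owner, a decision consists of the owner's action alone, and tables are
indexed by these single actions.
\end{defi}

Systems are concurrent unless we say otherwise, so $2^k\le |D|$. We write $N$
for the length of the input. Then $|V||D|\le N$ in the explicit model and
$|V||D|\le 2^N$ in the circuit-based model.

\section{Strategies, Equilibria and Decision Problems}\label{sec:strategies}

A \emph{strategy} of Agent $i$ is a function $\pi_i:D^*\to A_i$. A
\emph{profile} has one strategy per agent, so it is simply a function
$\pi:D^*\to D$. A \emph{play} is an infinite sequence $e_0e_1\cdots$ of
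decisions. Its \emph{trace from $v$} is the sequence of states
$v,\tau(v,e_0),\dots$, and the play \emph{visits} a set from $v$ if this trace
meets the set. The \emph{primary play} of $\pi$ is defined by
$e_t=\pi(e_0\cdots e_{t-1})$.

\begin{defi}[$W$-NE]
Let $W\subseteq\Omega$. A profile is a \emph{$W$-Nash equilibrium} ($W$-NE) if,
from $v_0$, its primary play visits $G_i$ exactly for $i\in W$, and no agent
$i\notin W$ can make the primary play visit $G_i$ by replacing its own
strategy.
\end{defi}

A \emph{transducer} for Agent $i$ has a finite state set $S_i$, an initial
state, an update function $\gamma_i:S_i\times D\to S_i$, and an output function
$O_i:S_i\to A_i$. After a history $h$, it plays the output of the state reached
by reading $h$. Transducers are represented in the same way as the system, by
tables or by circuits.

\begin{problem}[Realizability]
Given a system and $W\subseteq\Omega$, is there a $W$-NE?
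\end{problem}

\begin{problem}[Verification]
Given also one transducer per agent, do the transducers form a $W$-NE?
\end{problem}

The following notation treats winners and losers together. With $W$ fixed,
write
\[
 e\sim_i d \quad\text{if}\quad e=d,\ \text{ or }\ i\notin W
 \text{ and $e$ differs from $d$ only in coordinate $i$}.
\]
An \emph{$i$-play} of $\pi$ is a play with $e_t\sim_i\pi(e_0\cdots e_{t-1})$
for all $t$. Say that $\pi$ is \emph{correct for $i$ from $v$} if
\[
 \text{some $i$-play of $\pi$ visits $G_i$ from $v$}
 \quad\Longleftrightarrow\quad i\in W .
\]

\begin{lem}\label{lem:correct}
A profile is a $W$-NE iff it is correct for every agent from $v_0$.
\end{lem}

\begin{proof}
For $i\in W$, the only $i$-play is the primary play. For $i\notin W$, the
$i$-plays are exactly the primary plays obtained by keeping or replacing
$\pi_i$. Indeed, Agent $i$ produces a given $i$-play by playing coordinate $i$
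of $e_t$ in round $t$.
\end{proof}

\section{The Complexity of Realizability}\label{sec:real}

Each construction in this section serves both models. Throughout the paper,
PTIME-hardness refers to logarithmic-space reductions, and the other hardness
results to polynomial-time reductions.

\subsection{Upper Bound}

We compute all pairs $(v,P)$ such that some profile is correct from $v$ for
every agent in $P$. The algorithm first deletes pairs that fail a local test
and then inserts pairs that pass it. The resulting set is itself the state
space of an equilibrium. Section~\ref{sec:rup} gives the details.

\begin{lem}\label{lem:rup}
In both models, realizability is decidable in time polynomial in $N+|V||D|$.
If a $W$-NE exists, there is one given by transducers with at most $|V|2^k$
states.
\end{lem}

\subsection{Lower Bound}

A state of our system is a claim about one letter of a deterministic
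computation. Agent 1 justifies the claim by naming three earlier letters, and
Agent 0 challenges one of them. An $\emptyset$-NE exists exactly when the
initial claim is true. Section~\ref{sec:rlow} gives the details.

\begin{lem}\label{lem:rlow}
With two agents and $W=\emptyset$, realizability is PTIME-hard in the explicit
model and EXPTIME-hard in the circuit-based model.
\end{lem}

The two lemmas and the bounds on $|V||D|$ from Section~\ref{sec:models} give
the first half of the classification.

\begin{thm}\label{thm:real}
$W$-NE realizability for reachability goals is PTIME-complete in the explicit
model and EXPTIME-complete in the circuit-based model.
\end{thm}

\subsection{Discussion}\label{sec:rdisc}

The closest precedents for the upper bound are the suspect game of Bouyer,
Brenguier, Markey and Ummels~\cite{BBMU15} and Brenguier's deviator
game~\cite{Bre16}. Both update a set of agents by comparing what was prescribed
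with what happened. A set of outstanding winners appears in the automata
of~\cite{RV21,RV26}. Our set $P$ merges these two devices. Our two loops are
the usual safety and reachability iterations, and the argument by continuation
profiles follows the self-generation method of Abreu, Pearce and
Stacchetti~\cite{APS90}.

After the merger, the space $V\times2^\Omega$, which~\cite{RV26} uses for the
primary play alone, suffices for the whole profile. There are no separate
punishment games, no ultimately periodic word to extract, and no strategies to
splice. We never construct a winning strategy for a deviator, so determinacy is
not needed either. We make no attempt to optimize the degree of the polynomial.

The idea of challenging a claim about a computation is the one by which
Chandra, Kozen and Stockmeyer simulate time in alternating space~\cite{CKS81};
see also~\cite{JL76}. A reduction from alternating machines, or from
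EXPTIME-complete formula games~\cite{SC79}, uses this simulation and then adds
further encodings. We carry out the simulation in the concurrent system itself,
and the further encodings disappear. No state contains a tape or a turn marker,
and the explicit model needs no separate reduction.

\section{The Complexity of Verification}\label{sec:ver}

\subsection{Upper Bound}

By Lemma~\ref{lem:correct}, verification consists of one graph reachability
question per agent. Section~\ref{sec:vup} describes the graphs.

\begin{lem}\label{lem:vup}
Verification is in PSPACE in the explicit, circuit-based and turn-based
explicit models.
\end{lem}

\subsection{Lower Bound}

The reduction for realizability follows a recurrence backwards. Here we run it
forwards, keeping the most recent letters either in the state or in the
transducers. Section~\ref{sec:vlow} gives both versions.

\begin{lem}\label{lem:vlow}
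With $W=\Omega$, verification is PSPACE-hard for one-agent circuit-based
systems and for turn-based explicit systems.
\end{lem}

These lemmas give the second half of the classification.

\begin{thm}\label{thm:ver}
$W$-NE verification for reachability goals is in PSPACE in the explicit model,
and is PSPACE-complete in the circuit-based and turn-based explicit models.
\end{thm}

\subsection{Discussion}\label{sec:vdisc}

For verification we stay closer to~\cite{RV26}. The product graph is the same,
but Lemma~\ref{lem:correct} replaces the separate arguments about cycles and
Markov decision processes. The circuit lower bound is a form of the familiar
hardness of circuit iteration; see, for example,~\cite{FS15}. Assigning one
agent to each cell comes from~\cite{RV26}, in the spirit of Kozen's proof for
automata intersection~\cite{Koz77}. With the recurrence, the agents speak in a
fixed cyclic order and need not follow the head or maintain overlapping pieces
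of the tape.

Rajasekaran and Vardi stress that their circuit lower bounds survive the
addition of polynomially many agents. So do ours. Give the new agents empty
goals, leave them outside $W$, and ignore their actions. The proofs are
unchanged.

\section{Details, Constructions, and Proofs}\label{sec:proofs}

\subsection{Realizability Upper Bound}\label{sec:rup}

A \emph{position} is a pair $q=(v,P)\in V\times2^\Omega$, and the agents in $P$
are \emph{pending}. The position is \emph{bad} if $v\in G_i$ for some
$i\in P\setminus W$, and \emph{settled} if $P\cap W=\emptyset$. When $d$ is
prescribed and $e$ is played, the next position is
\[
 \nxt(q,d,e)=\bigl(\tau(v,e),\ \{i\in P: v\notin G_i\text{ and }e\sim_i d\}\bigr).
\]
A set $X$ of positions \emph{supports} $q$ if $q$ is not bad and there is a
decision $d$, called a \emph{witness}, such that $\nxt(q,d,e)\in X$ for all
$e\in D$. The algorithm starts with $X$ equal to the set of settled positions.
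\begin{enumerate}
\item While $X$ has a member that it does not support, delete that member.
\item While $X$ supports a position outside $X$, insert that position.
\end{enumerate}
It accepts iff $(v_0,\Omega)\in X$.

\begin{restated}{lem:rup}
In both models, realizability is decidable in time polynomial in $N+|V||D|$.
If a $W$-NE exists, there is one given by transducers with at most $|V|2^k$
states.
\end{restated}

\begin{proof}
There are $|V|2^k\le|V||D|$ positions. Each is deleted at most once and
inserted at most once, and a support test takes $|D|^2$ evaluations of $\nxt$.
This gives the time bound.

Let $X_0$ be the set after step~(1), and $X$ the final set. Say that a profile
\emph{fulfills} $(v,P)$ if it is correct from $v$ for all $i\in P$. By
Lemma~\ref{lem:correct}, the following two claims finish the proof.

\smallskip
\emph{Every $(v,P)\in X$ is fulfilled by transducers with state set $X$.}
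For $q\in X_0$, choose a witness $d_q$ with respect to $X_0$. For an inserted
$q$, choose $d_q$ with respect to the set just before its insertion. Each
agent's transducer starts at $(v,P)$. In state $q$, it outputs its coordinate
of $d_q$ and, on reading $e$, moves to $\nxt(q,d_q,e)\in X$.

Let $i\in P$ and follow an $i$-play. The first component of the position
follows the trace from $v$. Agent $i$ stays pending up to and including the
first visit to $G_i$, and forever if there is none. If $i\notin W$, there is no
visit, because $X$ has no bad position. Now let $i\in W$. An inserted position
always leads into $X_0$ or to a position inserted earlier, so the run reaches
$X_0$. There $i$ is not pending, so a visit has occurred.

\smallskip
\emph{If a profile $\pi$ fulfills $q=(v,P)$, then $q\in X$.}
The position $q$ is not bad, since every trace from $v$ contains $v$. Let
$d=\pi(\varepsilon)$, and define $\pi^e(h)=\pi(eh)$. Then
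\begin{equation}\label{eq:cont}
 \pi^e\text{ fulfills }\nxt(q,d,e)\quad\text{for every }e\in D .
\end{equation}
Indeed, let $i$ be pending in $\nxt(q,d,e)$. As $e\sim_i d$, prefixing $e$ to
an $i$-play of $\pi^e$ gives an $i$-play of $\pi$. If $i\notin W$, all of these
miss $G_i$. If $i\in W$, the only one visits $G_i$, and does so after the first
state because $v\notin G_i$.

Successors of settled positions are settled. By~\eqref{eq:cont}, the set of
settled positions that can be fulfilled therefore supports each of its members.
No member can be the first of this set to be deleted, so all of them lie in
$X_0$.

For general $q$ and $\pi$, use induction on the least $n$ such that the first
$n$ states of the primary play's trace from $v$ meet every $G_i$ with
$i\in P\cap W$. If $n=0$, then $q$ is settled and we are done. Otherwise each
pair in~\eqref{eq:cont} has a smaller such number: it is $0$ if $e\ne d$, and
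at most $n-1$ if $e=d$. Hence $X$ supports $q$. Since step~(2) has stopped,
$q\in X$.
\end{proof}

\subsection{Computations as Recurrences}\label{sec:rec}

All the lower bounds use the standard encoding of a computation as a
word~\cite{MS72}. Let a language $L$ be decided by a fixed deterministic
one-tape machine, with state set $Q$ and tape alphabet $\Gamma$. Suppose that
on input $w$ it starts on cell $1$, stays within cells $1,\dots,\ell$, where
$\ell>|w|$, and halts within $T$ steps. For a suitable polynomial $p$ we can
take
\[
 \ell=T=p(|w|)\ \text{ for PTIME},\qquad
 \ell=T=2^{p(|w|)}\ \text{ for EXPTIME},\qquad
 \ell=p(|w|)\ \text{ for PSPACE}.
\]
We may assume that there is one accepting state, that it occurs only with the
head on cell $1$ and that cell blank, and that halting configurations repeat
forever.

Write the configuration after $j$ steps as a word $C_j$ of length $\ell$,
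attaching the machine's state to the scanned letter. Over the fixed alphabet
$\Sigma=\Gamma\cup(Q\times\Gamma)\cup\{\#\}$, let
\[
 x=x_0x_1x_2\cdots=\#C_0\#C_1\#C_2\cdots,\qquad m=\ell+2\ge3 .
\]
The first $m$ letters of $x$ are $\#C_0\#$. The letter $x_{t+m}$ describes the
same cell as $x_{t+1}$, one step later, or else both are $\#$. The next content
of a cell is determined by that cell and its two neighbors. Thus there is a
fixed function $f:\Sigma^3\to\Sigma$ such that
\begin{equation}\label{eq:rec}
 x_{t+m}=f(x_t,x_{t+1},x_{t+2})\qquad(t\ge0).
\end{equation}
Let $\top\in\Sigma$ be the blank with the accepting state attached, and let
$z=T(\ell+1)+1$, the index of the first letter of $C_T$. Then
\begin{equation}\label{eq:acc}
 w\in L\iff x_z=\top\iff\top\text{ occurs in }x .
\end{equation}

\subsection{Realizability Lower Bound Reduction}\label{sec:rlow}

We use the notation of Section~\ref{sec:rec}.

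\begin{restated}{lem:rlow}
With two agents and $W=\emptyset$, realizability is PTIME-hard in the explicit
model and EXPTIME-hard in the circuit-based model.
\end{restated}

\begin{proof}
The states are the pairs $(t,a)\in\{0,\dots,z\}\times\Sigma$, and the initial
state is $(z,\top)$. Call $(t,a)$ \emph{true} if $x_t=a$, and \emph{false}
otherwise. Note that $(0,\top)$ is false. The goal $G_0$ consists of the false
states with $t<m$, and $G_1=\emptyset$. Agent 0 chooses $c\in\{0,1,2\}$,
Agent 1 chooses $b=(b_0,b_1,b_2)\in\Sigma^3$, and
\[
 \tau\bigl((t,a),(c,b)\bigr)=
 \begin{cases}
  (t,a)        & \text{if }t<m,\\
  (t-m+c,\,b_c)& \text{if }t\ge m\text{ and }f(b)=a,\\
  (0,\top)     & \text{if }t\ge m\text{ and }f(b)\ne a.
 \end{cases}
\]

Suppose that the initial state is true. At each state $(t,a)$ with $t\ge m$,
let Agent 1 play $(x_{t-m},x_{t-m+1},x_{t-m+2})$. By~\eqref{eq:rec}, only true
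states occur, whatever Agent 0 does. Since $G_1$ is empty, every profile in
which Agent 1 plays this way is an $\emptyset$-NE.

Suppose that the initial state is false, and let $\pi$ be any profile. Consider
a history $h$ leading to a false state $(t,a)$ with $t\ge m$, and let
$b=\pi_1(h)$. If $f(b)\ne a$, the next state is false. Otherwise
$f(b)\ne x_t$, so~\eqref{eq:rec} gives a $c$ with $b_c\ne x_{t-m+c}$. Let
Agent 0 play this $c$ after $h$. Against $\pi_1$, this strategy keeps the state
false while $t$ strictly decreases, until the play enters $G_0$. So $\pi$ is
not an $\emptyset$-NE.

By~\eqref{eq:acc}, an $\emptyset$-NE exists iff $w\in L$. It remains to write
the system down. The action sets have constant size. Evaluating $\tau$ takes a
comparison, a subtraction and a fixed table lookup. Evaluating $G_0$ needs
only $\#C_0\#$, which is blank outside at most $|w|+3$ known indices.

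If $L\in\mathrm{PTIME}$, then $t$ has $O(\log|w|)$ bits, and the explicit
system can be printed in logarithmic space. If $L\in\mathrm{EXPTIME}$, then $t$
has polynomially many bits, and circuits for $\tau$ and $G_0$ can be built in
polynomial time. Unused state codes are unreachable. Unused action codes are
read as copies of a fixed action, which does not affect the argument above.
\end{proof}

\subsection{Verification Upper Bound}\label{sec:vup}

We use Savitch's theorem in the form
$\mathrm{NPSPACE}=\mathrm{PSPACE}$~\cite{Sav70}.

\begin{restated}{lem:vup}
Verification is in PSPACE in the explicit, circuit-based and turn-based
explicit models.
\end{restated}

\begin{proof}
For $s\in\prod_jS_j$, let $O(s)$ be the prescribed decision and $\gamma(s,e)$
the tuple of updated transducer states. For each agent $i$, consider the graph
on $V\times\prod_jS_j$ with edges
\[
 (v,s)\longrightarrow\bigl(\tau(v,e),\gamma(s,e)\bigr)
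 \qquad\text{for all }e\sim_iO(s).
\]
Some $i$-play visits $G_i$ from $v_0$ iff a vertex $(v,s)$ with $v\in G_i$ is
reachable from the tuple of initial states. Vertices and decisions have
polynomial length, and each step takes polynomial time. Guessing a path step by
step thus places this question in NPSPACE, and hence in PSPACE. By
Lemma~\ref{lem:correct}, we accept iff the answer is positive exactly for the
agents in $W$.

In the turn-based model, the prescribed decision at $v$ is the output of its
owner. There $e\sim_i d$ means that $e=d$, or that $i\notin W$ owns $v$ and
$e\in A_i$. With this reading, Lemma~\ref{lem:correct} and the argument above
apply as before.
\end{proof}

\subsection{Verification Lower Bound Reductions}\label{sec:vlow}

Apply Section~\ref{sec:rec} to a language $L\in\mathrm{PSPACE}$, so that $m$ is
polynomial in $|w|$.

\begin{restated}{lem:vlow}
With $W=\Omega$, verification is PSPACE-hard for one-agent circuit-based
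systems and for turn-based explicit systems.
\end{restated}

\begin{proof}
A profile is an $\Omega$-NE iff its primary play visits all the goals.
By~\eqref{eq:acc}, it suffices to make this happen exactly when $\top$ occurs
in $x$.

\smallskip
\emph{Circuits.} Take the states $\Sigma^m$, encoded letter by letter, with
initial state $x_0\cdots x_{m-1}$. The single agent has two actions and a
constant strategy. Whatever it plays, the transition is
\[
 y_0\cdots y_{m-1}\longmapsto y_1\cdots y_{m-1}\,f(y_0,y_1,y_2).
\]
The goal is $y_0=\top$. By~\eqref{eq:rec}, the state in round $t$ is
$x_t\cdots x_{t+m-1}$, as required. The circuits have $O(m)$ gates.

\smallskip
\emph{Turn-based tables.} Take $m$ agents, each with action set $\Sigma$. The
states are $0,\dots,m-1$, starting at $0$, and a sink that is everyone's goal.
Agent $i$ owns state $i$, and Agent 0 also owns the sink. From state $i$, the
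action $\top$ leads to the sink, and every other action leads to
$i+1\bmod m$.

The transducer of Agent $i$ counts rounds modulo $m$ and outputs the content of
a register, initially $x_i$. For each $t\ge0$ with $t\equiv i\pmod m$, it
collects the letters played in rounds $t,t+1,t+2$ and then stores their image
under $f$ in the register. As $m\ge3$, this happens before its next turn in
round $t+m$. By induction and~\eqref{eq:rec}, the letter played in round $t$ is
$x_t$ until the sink is entered. So the sink is reached iff $\top$ occurs in
$x$. Each transducer stores a counter and at most three letters, so it has
$O(m)$ states.

Both instances can be constructed in polynomial time.
\end{proof}

\section{Conclusion and Future Work}

The classification of~\cite{RV26} follows from Lemma~\ref{lem:correct} and the
recurrence~\eqref{eq:rec} by short direct arguments. For realizability, the two
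models share both the algorithm and the reduction, and the representation
matters only when sizes are counted.

The realizability proofs use determinism in two ways. It makes every departure
from the prescribed decision visible, and it lets a deviator predict its
opponent's next action. Both properties can fail for randomized strategies. It
would be interesting to know whether the probabilistic extensions proposed
in~\cite{RV26} admit comparably direct proofs.

\begin{thebibliography}{GNPW20}

\bibitem[APS90]{APS90}
D.~Abreu, D.~Pearce and E.~Stacchetti.
Toward a theory of discounted repeated games with imperfect monitoring.
\emph{Econometrica} 58(5):1041--1063, 1990.

\bibitem[BBMU15]{BBMU15}
P.~Bouyer, R.~Brenguier, N.~Markey and M.~Ummels.
Pure Nash equilibria in concurrent deterministic games.
\emph{Logical Methods in Computer Science} 11(2), 2015. arXiv:1503.06826.

\bibitem[Bre16]{Bre16}
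R.~Brenguier.
Robust equilibria in mean-payoff games.
In \emph{FoSSaCS}, 2016. arXiv:1311.7683.

\bibitem[CKS81]{CKS81}
A.~K.~Chandra, D.~C.~Kozen and L.~J.~Stockmeyer.
Alternation.
\emph{Journal of the ACM} 28(1):114--133, 1981.

\bibitem[FS15]{FS15}
J.~Fearnley and R.~Savani.
The complexity of the simplex method.
In \emph{STOC}, 2015. arXiv:1404.0605.

\bibitem[GNPW20]{GNPW20}
J.~Gutierrez, M.~Najib, G.~Perelli and M.~Wooldridge.
Automated temporal equilibrium analysis: verification and synthesis of
multi-player games.
\emph{Artificial Intelligence} 287, 2020. arXiv:2008.05638.

\bibitem[JL76]{JL76}
N.~D.~Jones and W.~T.~Laaser.
Complete problems for deterministic polynomial time.
\emph{Theoretical Computer Science} 3(1):105--117, 1976.

\bibitem[Koz77]{Koz77}
D.~Kozen.
Lower bounds for natural proof systems.
In \emph{FOCS}, 1977.

\bibitem[MS72]{MS72}
A.~R.~Meyer and L.~J.~Stockmeyer.
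The equivalence problem for regular expressions with squaring requires
exponential space.
In \emph{Symposium on Switching and Automata Theory}, 1972.

\bibitem[RV21]{RV21}
S.~Rajasekaran and M.~Y.~Vardi.
Nash equilibria in finite-horizon multiagent concurrent games.
In \emph{AAMAS}, pages 1046--1054, 2021.

\bibitem[RV26]{RV26}
S.~Rajasekaran and M.~Y.~Vardi.
Modeling concurrent multi-agent systems.
arXiv preprint, February 2026.

\bibitem[Sav70]{Sav70}
W.~J.~Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences} 4(2):177--192, 1970.

\bibitem[SC79]{SC79}
L.~J.~Stockmeyer and A.~K.~Chandra.
Provably difficult combinatorial games.
\emph{SIAM Journal on Computing} 8(2):151--174, 1979.

\end{thebibliography}

\end{document}
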